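# The Price of Action Privacy in Generalized Nash Equilibrium Seeking Over Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed generalized Nash equilibrium seeking, the estimates held by a player eventually disclose the actions of its opponents. This article determines the cost of avoiding that disclosure. The games are strongly monotone and Lipschitz, with private costs, public compact convex action sets, and public coupling equalities. The players are curious but follow the protocol. A rank formula assigns to each player an integer $d$, which is $N-2$ for $N$ scalar players with general costs and one budget constraint. Every protocol that is $\varepsilon$-accurate on this class, and in which a player accesses its cost through $T$ gradient evaluations, leaks at least $d\ln(1/\varepsilon)-\ln T-O(1)$ nats to that player. With unrestricted access to the costs, small information-theoretic leakage still requires $\Omega(\varepsilon^{-d})$ communicated bits when $d\ge1$. For all $T$ above a polylogarithmic threshold, a protocol is constructed that meets the first bound up to an additive constant. It runs over any strongly connected digraph with private links, at least three players, and no cut vertex. In its small-leakage mode, its number of evaluations is optimal up to polylogarithmic factors on every individual game that has an interior equilibrium and satisfies the class bounds with a margin.**

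***Index Terms*—Action privacy, coupling constraints, digraphs, generalized Nash equilibrium (GNE), lower bounds.**

## I. Introduction

In a networked game, the cost of a player depends on actions that it cannot observe. The usual remedy is to let each player estimate the whole action profile, exchange the estimate with its neighbors, and evaluate its gradient there [2]–[4]. Zhu, Yu, Ren, Wen, and Gu [1] developed this architecture for general games with coupling equalities over balanced and unbalanced digraphs. They list the protection of the players' actions among its advantages. However, their convergence theorems show that every player's estimate tends to the entire equilibrium. The protection therefore disappears as the dynamics converge.

Several methods add privacy by changing the messages. Noise and correlated masks were applied to aggregative games in [5]–[7], and noise to general games over digraphs in [8]. The exchange of multipliers was removed in [9]. Joint differential privacy was obtained in [10] for large games, with an error tied to the population size. Gradients of known polynomial form were evaluated under encryption in [11]. These works do not decide whether a general game, accessed through its gradients as in [1], can be solved accurately while each player learns only its own action.

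Related questions have been studied in other fields. Hiding an input from an oracle goes back to [12]. In private information retrieval, a single server must send its whole database if privacy is unconditional [13], and without preprocessing it must read all of it [14]. In private sequential learning [15], [16], the adversary sees the queries but not the answers. A player in a game is a different adversary. It owns the oracle, it must be told part of the solution, and it can discard any decoy to which its own action is not a best response.

This article determines the price of action privacy in the strongly monotone setting of [1], with public constraints and players who follow the protocol. The contributions are as follows.

1) Leakage to player $i$ plus the logarithm of its number of gradient evaluations is at least $d_i\ln(1/\varepsilon)-O(1)$, where $d_i$ is defined in (3). This holds however the messages are perturbed or encrypted. A version for continuous-time dynamics is also given.

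2) For each game with an interior equilibrium and a margin in the class bounds, an explicit integral bounds from below, up to a logarithm, the evaluations of every private protocol. If the players may use their costs without restriction and $d_i\ge1$, unconditional privacy still costs $\Omega(\varepsilon^{-d_i})$ bits.

3) One protocol matches these bounds over suitably connected digraphs with private links. It matches the trade-off up to an additive constant above a polylogarithmic number of evaluations. Up to polylogarithmic factors, it matches the integral and, for polytopes, the total number of bits. No weight balance is needed. The graph condition is necessary for general costs when each player can move without affecting the coupling constraint.

Several tools are borrowed. Secure computation is taken from [17]–[19], and its graph conditions are classical [20]–[22]. The use of noise to conceal an approximation error comes from [23]. The communication bound adapts the argument of [13]. The integral and the pruning of grids are modeled on certified Lipschitz optimization [24]. What is new, to the best of my knowledge, is the characterization of the price of privacy for equilibrium seeking, in the worst case and game by game.

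Section II formulates the problem. Section III gives the lower bounds and the protocol. Section IV works out examples, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries and Game Formulation

*Notations:* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The open Euclidean ball with center $u$ and radius $\rho$ is $\mathbb B(u,\rho)$. The projection onto a closed convex set $X$ is $P_X$, the pseudoinverse of $B$ is $B^+$, and $(a)_+=\max\{a,0\}$. Total variation distance is written TV.

### A. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $f_i(x_i,x_{-i})$, subject to the shared constraint $Bx=\sum_iB_ix_i=b$. Put $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, and $X=\{x\in\Omega:Bx=b\}$. Let $F_i=\nabla_if_i$ and $F=\mathrm{col}(F_1,\dots,F_N)$. The equilibrium sought is the variational GNE, that is, the point $x^*\in X$ with

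$$(x-x^*)^TF(x^*)\ge0\quad\forall x\in X. \tag{1}$$

*Assumption 1:* Each $\Omega_i$ is compact and convex, and $B\bar x=b$ for some $\bar x\in\operatorname{int}\Omega$.

*Assumption 2:* No action is fixed by the coupling constraint: for each $i$, some $v\in\ker B$ has $v_i\ne0$.

Let $D=\operatorname{diam}\Omega$ and $\chi=1+\|B\|\max_i\|B_i^+\|$. Fix constants $0<\mu<M$ and $H>\chi MD$, and matrices $A_i$ with $\|A_i\|\le1$.

*Assumption 3:* The game is *admissible*. This means that

$$f_i(x)=\varphi_i(x_i,A_ix_{-i}) \tag{2}$$

is continuously differentiable in $x_i$, that $F$ is $\mu$-strongly monotone and $M$-Lipschitz on $\mathbb R^n$, and that $\min_\Omega\|F\|\le H$.

General games correspond to $A_i=I$. Aggregative and graphical games correspond to other choices. Problem (1) has a unique solution [25]. It is the fixed point of $x\mapsto P_X(x-\theta F(x))$, which for $\theta=\mu/M^2$ is a contraction with factor $\gamma=(1-\mu^2/M^2)^{1/2}$.

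The costs are private, and all other data are public. For $\beta>0$, an admissible game is called *$\beta$-regular* if $F$ is $(\mu+\beta)$-strongly monotone and $(M-\beta)$-Lipschitz, and

$$\chi\max_\Omega\|F\|\le H-\beta,\qquad \operatorname{dist}(x^*,\partial\Omega)\ge\beta .$$

Throughout, $c$ and $C$ are positive constants whose values may change from line to line. They depend only on the public data, including the dimensions, and on the parameters $\beta$ and $\eta$ where these occur. All results concern accuracies $\varepsilon$ below a threshold with the same dependence.

Let $B_{-i}$ be $B$ with the block $B_i$ deleted. The *hidden dimension* of player $i$ is

$$d_i=\dim(A_i\ker B_{-i})=\operatorname{rank}\begin{pmatrix}A_i\\B_{-i}\end{pmatrix}-\operatorname{rank}B_{-i}. \tag{3}$$

Let the columns of $O_i$ be an orthonormal basis of $A_i\ker B_{-i}$. Define the *hidden coordinates* $Q_ix=O_i^TA_ix_{-i}\in\mathbb R^{d_i}$, and put $\zeta_i(x)=(x_i,Q_ix)$. Both maps are linear and nonexpansive.

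*Lemma 1:* There is a public affine map $\Lambda_i$ such that $G_i=F_i\circ\Lambda_i$ satisfies $F_i(x)=G_i(\zeta_i(x))$ on $X$. If $A_i=I$, then $x=\Lambda_i(\zeta_i(x))$ on $X$.

*Proof:* Let $\Lambda$ be the pseudoinverse of the restriction of $\zeta_i$ to $\ker B$, and put $\Lambda_i(z)=\bar x+\Lambda(z-\zeta_i(\bar x))$. For $x\in X$, the vector $v=x-\Lambda_i(\zeta_i(x))$ satisfies $Bv=0$, $v_i=0$, and $Q_iv=0$. Hence $A_iv_{-i}$ lies in $A_i\ker B_{-i}$ and is orthogonal to that space. It is therefore zero, and both claims follow. □

Fix a public constant $M'$ such that every $G_i$ is $M'$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|$.

### B. Protocols and Leakage

In a *protocol*, the players have independent private coins and send messages along the edges of a digraph. Player $i$ accesses its cost through *queries*: it chooses $y\in\mathbb R^n$ and obtains $F_i(y)$. After $T_i$ queries it outputs $\hat x_i$. The protocol is *$\varepsilon$-accurate* if, on every admissible game, $\|\hat x-x^*\|\le\varepsilon$ with probability at least $9/10$.

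The query lower bounds use only the following property.

**(P)** Fix the coins. If two games return the same answers to all queries made in the run on the first game, then the two runs coincide.

Continuous-time dynamics with unique solutions, such as those of [1], also satisfy (P). Their queries form the curve traced by the player's estimate.

A protocol is *digital* if its messages are finite bit strings. In that case, $S_i$ denotes the binary logarithm of the number of possible transcripts on the edges incident to $i$. For a fixed schedule, $S_i$ is at most the number of bits that player $i$ sends and receives.

The *view* of a coalition $\mathcal C$ consists of the coins, messages, queries, answers, and outputs of its members. The coalition is entitled to know its own costs and its own equilibrium actions. Call admissible games *$\mathcal C$-equivalent* if they have the same $f_i$ and the same $x_i^*$ for all $i\in\mathcal C$. The *leakage* is

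$$\mathcal L_{\mathcal C}=\sup\ \ln\int\max_k\,d\mathbb P_k , \tag{4}$$

where the supremum is over finite families of $\mathcal C$-equivalent games and $\mathbb P_k$ is the law of the view in the $k$th game. Write $\mathcal L_i$ for $\mathcal L_{\{i\}}$.

This is maximal leakage [26], measured relative to the exact solution as in [23]. The view multiplies the chance of identifying the game by at most $e^{\mathcal L_{\mathcal C}}$. More precisely, nonnegative functions $\psi_k$ of the view satisfy

$$\sum_k\psi_k\le1\quad\Longrightarrow\quad\sum_k\mathbb E_k\psi_k\le e^{\mathcal L_{\mathcal C}}. \tag{5}$$

For two games, the integral in (4) equals $1+\mathrm{TV}$. Thus, for two equivalent games,

$$\mathcal L_{\mathcal C}\le1/5\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_1,\mathbb P_2)<0.23. \tag{6}$$

Applying a common random map to the views cannot increase the integral in (4).

### C. Graph Theory and Secure Computation

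Let $s\ge1$ bound the size of a coalition. The next assumption is needed only for the upper bounds.

*Assumption 4:* The digraph is strongly connected, and a message on an edge is seen only by its two endpoints. Moreover, $N>2s$, and the underlying undirected graph remains connected after the removal of any set of at most $s$ players.

*Lemma 2 (see [17]–[19]):* Let $N>2s$, and let every pair of players share a private channel. A Boolean circuit with random bits, private inputs, and private outputs can be evaluated with a number of bits proportional to its size, for fixed $N$. The view of any coalition of at most $s$ players that follow the protocol can be simulated exactly from its inputs and outputs. This guarantee is preserved under sequential composition.

*Lemma 3:* Under Assumption 4, the conclusion of Lemma 2 holds over the digraph.

*Proof:* It suffices to send one bit privately from $j$ to $l$, which is done with the masks of [20]. A fresh uniform bit is sent along each edge. Each player $v$ forms the sum $m_v$, modulo 2, of the bits on its incident edges, so that $\sum_vm_v=0$. Every $v\ne l$ floods $m_v$ through the digraph, except that $j$ first adds its secret bit. Player $l$ recovers the secret by adding $m_l$ to the announcements.

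Let a coalition of at most $s$ players contain neither $j$ nor $l$, and condition on the bits on its edges. The remaining graph is connected, so its masks are uniform subject to one parity condition. Since $m_l$ is withheld, the announcements of the remaining players are independent and uniform, whatever the secret is. A coalition containing $j$ or $l$ already knows the secret. □

## III. GNE Seeking With Action Privacy

### A. Lower Bounds for Arbitrary Protocols

Let $\Pi$ and $\Pi_i$ be the orthogonal projectors onto $\ker B$ and $\ker B_i$. By Assumption 2, there are unit vectors $e_i\in\mathbb R^n$, supported on block $i$, such that $\nu=\min_i\|\Pi e_i\|\in(0,1]$. Put

$$\rho=\frac{6M\varepsilon}{\beta\nu^2},\qquad \phi_u(u')=\frac\beta2\big(\rho-\|u'-u\|\big)_+ . \tag{7}$$

Player $i$ *hits* a subset of $\mathbb R^{d_i}$ if it makes a query $y$ with $Q_iy$ in that subset.

*Lemma 4:* Let a game of the form (2) be $(\mu+\beta/2)$-strongly monotone and $(M-\beta/2)$-Lipschitz, with $\|F(x^*)\|\le H-\beta$ and $\operatorname{dist}(x^*,\partial\Omega)>2\varepsilon$. In any $\varepsilon$-accurate protocol, player $i$ hits $\mathbb B(Q_ix^*,\rho)$ with probability at least $4/5$.

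*Proof:* Put $u^*=Q_ix^*$, and add $(e_i^Tx)\,\phi_{u^*}(Q_ix)$ to $f_i$. Since $Q_ix$ does not involve $x_i$, the new pseudogradient is $F'(x)=F(x)+e_i\phi_{u^*}(Q_ix)$. The added term is $\beta/2$-Lipschitz and has norm at most $3M\varepsilon/\nu^2\le\beta$. The new game is therefore admissible.

Let $x'$ be its equilibrium. If $\|x'-x^*\|\le2\varepsilon$, then both points are interior, so $\Pi F'(x')=\Pi F(x^*)=0$. This gives

$$3M\varepsilon/\nu\le\|\Pi F'(x^*)\|\le M\|x'-x^*\|\le2M\varepsilon,$$

which is false. Hence no output is accurate for both games.

Run the two games with the same coins. If player $i$ misses the ball in the first run, the outputs agree by (P), and at least one run fails. This has probability at most $1/5$. □

***Theorem 1:*** Suppose that Assumptions 1–3 hold. For every $\varepsilon$-accurate protocol and every player $i$, the following statements are true.

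1) On every $\beta$-regular game, with probability at least $4/5$, some query $y$ of player $i$ satisfies $\|Q_iy-Q_ix^*\|\le C\varepsilon$.

2) If $T_i\le T$ in all runs, then
$$\mathcal L_i\ge d_i\ln(1/\varepsilon)-\ln T-C. \tag{8}$$

3) If the queries of player $i$ always form a curve of length at most $\ell$, then
$$\mathcal L_i\ge(d_i-1)\ln(1/\varepsilon)-\ln(1+\ell)-C. \tag{9}$$

*Proof:* See Appendix A. □

*Remark 1:* In a general game, Lemma 1 turns statement 1 into a list of $T_i$ candidates, one of which is within $C\varepsilon$ of the whole equilibrium. The player forms this list from its own action and its own query points. No protection of the messages can prevent this, and neither can a trusted mediator. For $d_i\ge2$, (9) shows that dynamics with uniformly bounded speed and bounded leakage have worst-case error at least $c\,t^{-1/(d_i-1)}$ at large times $t$, with $c$ depending on those two bounds.

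Theorem 1 bounds the leakage through the worst case. The cost of privacy on a given game depends on which opponent profiles player $i$ can rule out by itself. For a $\beta$-regular game, define

$$U_i=Q_i\{x\in X:x_i=x_i^*\},\qquad r_i(u)=\|\Pi_iG_i(x_i^*,u)\|,$$

$$J_i(\varepsilon)=\int_{U_i}\frac{du}{(\varepsilon+r_i(u))^{d_i}}, \tag{10}$$

with $J_i=1$ when $d_i=0$. The residual $r_i(u)$ vanishes exactly when $x_i^*$ is a constrained best response to opponents with hidden coordinates $u$. It is Lipschitz, vanishes at $Q_ix^*$, and is at most $MD$ on $U_i$. The set $U_i$ is convex, has diameter at most $D$, and contains a ball of radius $c$ about $Q_ix^*$.

***Theorem 2:*** Suppose that Assumptions 1–3 hold, and let an $\varepsilon$-accurate protocol have $\mathcal L_i\le1/5$.

1) On every $\beta$-regular game, $\mathbb E\,T_i\ge c\,J_i(\varepsilon)/\ln(1/\varepsilon)$.

2) If the protocol is digital and $d_i\ge1$, then $S_i\ge c\,\varepsilon^{-d_i}$. This remains true when each player may use its entire cost function without making queries.

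*Proof:* See Appendix B. □

### B. Private GNE Seeking Over a Digraph

The protocol is first described with a mediator, which Lemma 3 then removes. Each player keeps a table of the points at which it has evaluated $G_i$, together with the values. The mediator solves the game by looking up these tables, and no player sees which entries are used.

The tables lie on grids of mesh $h_t=2^{-t}D/R$, where $R\ge1$ is fixed below. They *cover level $t$* if, for every $i$, the table of player $i$ contains all

$$z\in h_t\mathbb Z^{n_i+d_i}\quad\text{with}\quad\|z-\zeta_i(x^*)\|_\infty\le(R+1)h_t .$$

At level $t$, let $\hat F_i(\xi)$ be the tabulated value at a point nearest to $\zeta_i(\xi)$ in $\|\cdot\|_\infty$. Starting from $\bar x$, the mediator iterates

$$\xi^+=P_X\big(\xi-\theta\hat F(\xi)\big). \tag{11}$$

An error of at most $h_t$ is allowed in the starting point, in each tabulated value, in each nearest-point search, and in each step.

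*Lemma 5:* There are public constants $R$ and $\Gamma$ with the following property. If the tables cover levels $0,\dots,t$, then $C(t+1)$ steps of (11) produce a point $\xi_t$ with $\|\xi_t-x^*\|\le\Gamma h_t$.

*Proof:* For an iterate $\xi$, put $x=P_X(\xi)$ and $\delta=\|x-x^*\|$. Then $\|\xi-x\|\le h_t$ and $\delta\le D=Rh_0$. Let $t'\le t$ be the largest index with $\delta\le Rh_{t'}$. Since level $t'$ is covered, table $i$ has a point within $h_{t'}/2\le h_t+\delta/R$ of $\zeta_i(x)$. Lemma 1 gives

$$\|\hat F(\xi)-F(x)\|\le C_1(h_t+\delta/R),$$

where $C_1$ does not depend on $R$. Therefore,

$$\|\xi^+-x^*\|\le\gamma\delta+2h_t+\theta C_1(h_t+\delta/R).$$

Choose $R\ge2\theta C_1/(1-\gamma)$. Since $\delta\le\|\xi-x^*\|$, it follows that $\|\xi^+-x^*\|\le\frac{1+\gamma}2\|\xi-x^*\|+Ch_t$. Iterating this inequality proves the claim. □

Fix a leakage budget $\eta\in(0,1]$, and put

$$\Gamma_1=2\Gamma+R+2,\qquad g_0=5Nn\Gamma_1/\eta .$$

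Let $g(j)$ be the least power of two that is at least $g_0(j+1)^2$. Let $K$ be the least positive integer with

$$\big(\Gamma+\sqrt n\,(1+g(0))\big)h_K\le\varepsilon . \tag{12}$$

Then $c\varepsilon\le h_K\le\varepsilon$ and $K\le C\ln(1/\varepsilon)$. Choose also a *disclosure level* $\tau_i\in\{0,\dots,K\}$ for each player.

The operation $\operatorname{blur}(v;h,g)$ rounds each coordinate of $v$ to a multiple of $h$, with error at most $h$. It then adds to each coordinate $h$ times an independent uniform element of $\{-g,\dots,g-1\}$.

A point $z=(p,u)$ evaluated by player $i$ at stage $t$ is *plausible* if both of the following conditions hold, with distances measured in $\|\cdot\|_\infty$.

- The point $z$ is within $(R+1)h_t$ of $\zeta_i(X)$.
- Either $\|\Pi_iG_i(z)\|\le M'(R+1)h_t$, or $p$ is within $(R+1)h_t$ of $\partial\Omega_i$.

**Protocol 1.**

*Stage 0.* Player $i$ evaluates $G_i$ on the set $\mathcal Q_i^0$ of points of $h_0\mathbb Z^{n_i+d_i}$ with $\|z-\zeta_i(\bar x)\|_\infty\le(2R+1)h_0$.

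*Stage $t=1,\dots,K$.* The mediator computes $\xi_{t-1}$ from the tables and sends player $i$

$$p_i^t=\operatorname{blur}\big((\xi_{t-1})_i;\,h_t,\,g(K-t)\big).$$

If $t\le\tau_i$, it also sends

$$u_i^t=\operatorname{blur}\big(Q_i\xi_{t-1};\,h_t,\,g(\tau_i-t)\big).$$

Player $i$ then evaluates $G_i$ on the set $\mathcal Q_i^t$ of points $z=(p,u)\in h_t\mathbb Z^{n_i+d_i}$ such that:

- (a) $\|p-p_i^t\|_\infty\le2g(K-t)h_t$;
- (b) $\|u-u_i^t\|_\infty\le2g(\tau_i-t)h_t$, if $t\le\tau_i$;
- (c) $\|z-z'\|_\infty\le h_t$ for some plausible $z'\in\mathcal Q_i^{t-1}$.

*Output.* The mediator computes $\xi_K$ and sends player $i$ the action $\hat x_i=\operatorname{blur}((\xi_K)_i;h_K,g(0))$.

All evaluated points lie in a fixed bounded set, so their values have a public bound by Assumption 3. Each table is rounded and padded, by repeating an entry, to its largest possible size. Every call to the mediator is then a map between finite sets that uses finitely many random bits. The players evaluate it by Lemma 3, on a schedule that does not depend on the game.

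***Theorem 3:*** Suppose that Assumptions 1–4 hold. On every admissible game, Protocol 1 always returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$. Moreover, the following statements are true.

1) Every coalition $\mathcal C$ of at most $s$ players has
$$\mathcal L_{\mathcal C}\le\eta+\sum_{i\in\mathcal C}d_i\tau_i\ln2 .$$

2) Every player has $T_i\le C\big(2^{-d_i\tau_i}\varepsilon^{-d_i}+\ln^{2n+1}(1/\varepsilon)\big)$.

3) On every $\beta$-regular game, $T_i\le C\,J_i(\varepsilon)\ln^{2n+1}(1/\varepsilon)$.

4) If the sets $\Omega_i$ are polytopes, at most $C\varepsilon^{-d}\ln^C(1/\varepsilon)$ bits are sent in total, where $d=\max_id_i$.

*Proof:* See Appendix C. □

Take $\eta\le1/5$ and all $\tau_i=0$. By Theorem 2, statement 3 is then optimal up to polylogarithmic factors for every player and every regular game. Statement 4 is optimal in the same sense when $d\ge1$. Varying $\tau_i$ gives the whole trade-off.

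***Corollary 1:*** Suppose that Assumptions 1–4 hold. Let $\mathcal L_i^*(\varepsilon,T)$ be the infimum of $\mathcal L_i$ over all $\varepsilon$-accurate protocols with $T_i\le T$. If $T\ge C\ln^{2n+1}(1/\varepsilon)$, then

$$\Big|\,\mathcal L_i^*(\varepsilon,T)-\big(d_i\ln(1/\varepsilon)-\ln T\big)_+\Big|\le C. \tag{13}$$

A single protocol attains these bounds for all players at once.

*Proof:* The lower bound follows from (8) and $\mathcal L_i\ge0$. For the upper bound, take $\eta=1$ and the least $\tau_i$ for which the bound in statement 2 of Theorem 3 is at most $T$. The value $\tau_i=K$ qualifies because $2^{-K}\le C\varepsilon$. If the least value is positive, minimality gives $2^{d_i\tau_i}\le C\varepsilon^{-d_i}/T$. Statement 1 of Theorem 3 completes the proof. □

*Remark 2:* Exact convergence is compatible with arbitrarily small total leakage. Run Protocol 1 independently for $k=1,2,\dots$, with all $\tau_i=0$, accuracy $2^{-k}$, and budget $\eta/(2k^2)$. The integral in (4) is submultiplicative over independent runs, so the total leakage never exceeds $\eta$. By (16) in Appendix C, accuracy $\varepsilon$ is reached after at most $C\varepsilon^{-d_i}\ln^C(1/\varepsilon)$ queries.

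The last result shows that the conditions on coalitions in Assumption 4 cannot be weakened in general.

***Theorem 4:*** Suppose that Assumptions 1–3 hold with $N\ge2$, and that $A_i=I$ and $\ker B_i\ne\{0\}$ for all $i$. Suppose also that $N\le2s$, or that removing some set of at most $s$ players disconnects the underlying graph. Then every $\varepsilon$-accurate digital protocol has $\mathcal L_{\mathcal C}>1/5$ for some coalition of at most $s$ players, however many queries and bits it uses.

*Proof:* See Appendix D. □

## IV. Examples

The following examples are evaluated analytically. A protocol is called private here if its leakage to each player is at most $1/5$. The upper bounds use Assumption 4.

*Example 1:* Let $N$ scalar players share the constraint $\sum_ix_i=b$, and let each cost depend on the opponents only through $\sum_{j\ne i}x_j$. This is the structure of [1, Example 1]. A player's own action determines that sum, and (3) gives $d_i=0$. Private seeking needs only polylogarithmically many queries and bits.

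*Example 2:* Keep the constraint, but allow general costs, as in [1, Example 2]. Then $d_i=N-2$. Since $\ker B_i=\{0\}$, the residual $r_i$ vanishes identically. Up to polylogarithmic factors, private seeking therefore takes $\varepsilon^{-(N-2)}$ queries on *every* regular game. Without privacy, $O(\ln(1/\varepsilon))$ queries suffice.

*Example 3:* Let $N\ge3$ players choose actions in $\mathbb R^p$, with $B=0$. Consider a regular game in which $F_i$ happens to be affine.

- In the general class, $d_i=(N-1)p$. If the Jacobian of $F_i$ with respect to $x_{-i}$ has rank $p$, then $J_i$ has order $\varepsilon^{-(N-2)p}$.
- In the aggregative class, $d_i=p$. If the Jacobian with respect to the opponents' aggregate is invertible, then $J_i$ has order $\ln(1/\varepsilon)$. If that Jacobian is zero, then $J_i$ has order $\varepsilon^{-p}$.

Thus a player that reacts less to its opponents can rule out fewer profiles, and it must query more in order to remain ignorant.

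## V. Conclusion

For strongly monotone Lipschitz games with public constraints, the hidden dimension (3) determines the worst-case price of action privacy. The integral (10) determines the price on each regular game, up to polylogarithmic factors. In particular, when $d_i\ge2$, the disclosure seen in estimate-based dynamics cannot be removed while bounded speed and uniform exponential convergence are retained.

The lower bounds concern protocols that are accurate on the whole Lipschitz class. They do not apply when the costs are known to belong to a finite-dimensional family, as in [11]. The protocol assumes private links and players that follow it. Broadcast-only communication, deviating players, and game-by-game bounds at boundary equilibria remain open.

## Appendix A: Proof of Theorem 1

Statement 1 follows from Lemma 4. Statements 2 and 3 are trivial for $d_i=0$, so let $d_i\ge1$.

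Put $\bar\mu=(\mu+M)/2$. In this appendix, fix a public $\beta>0$ with

$$\beta\le\frac{M-\mu}2,\qquad\beta\le H-\chi MD,\qquad2\beta\le\operatorname{dist}(\bar x,\partial\Omega). \tag{14}$$

The map $Q_i$ sends $\{v\in\ker B:v_i=0\}$ onto $\mathbb R^{d_i}$. Hence there are points $w^0,\dots,w^L\in X$, with $L\ge c\varepsilon^{-d_i}$, such that $w_i^k=\bar x_i$, $\|w^k-\bar x\|\le\beta$, and the points $Q_iw^k$ are at mutual distance at least $3\rho$.

Consider the games

$$F^k(x)=\bar\mu(x-w^k),$$

with costs $\frac{\bar\mu}2\|x_j-w_j^k\|^2$. They are $\beta$-regular, have equilibria $w^k$, and are $\{i\}$-equivalent.

Let $E_k$ be the event that player $i$ hits $\mathbb B(Q_iw^k,\rho)$. Lemma 4 gives $\mathbb P_k(E_k)\ge4/5$. The balls are disjoint, so at most $T$ of these events occur in one run. Applying (5) with $\psi_k=1_{E_k}/T$ yields $e^{\mathcal L_i}\ge4L/(5T)$, which is (8).

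The balls are at distance at least $\rho$ from one another, and $Q_i$ is nonexpansive. A curve of length $\ell$ therefore hits at most $1+\ell/\rho\le C(1+\ell)/\varepsilon$ of them. Using this number in place of $T$ gives (9). ■

## Appendix B: Proof of Theorem 2

*Statement 1.* If $d_i=0$, Lemma 4 says that player $i$ makes a query with probability at least $4/5$, which suffices. Let $d_i\ge1$, and let $F$ be $\beta$-regular. The main step is to show that, for every $u\in U_i$,

$$\mathbb P_F\big[\text{player } i\text{ hits }\mathbb B\big(u,\,C_2(\varepsilon+r_i(u))\big)\big]\ge\tfrac12 . \tag{15}$$

Choose $x\in X$ with $x_i=x_i^*$ and $Q_ix=u$. Put $x'=x+(3\varepsilon/\beta)(x^*-x)$ and $u'=Q_ix'$. Then $x'\in X$, $x_i'=x_i^*$, $\operatorname{dist}(x',\partial\Omega)\ge3\varepsilon$, and $\|u'-u\|\le C\varepsilon$. Let

$$q=\Pi_iF_i(x'),\qquad\varrho=2\|q\|/\beta .$$

Since $\|q\|=r_i(u')\le r_i(u)+C\varepsilon$, it is enough to show that $\mathbb B(u',\rho+\varrho)$ is hit with probability at least $1/2$.

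If $\|u'-Q_ix^*\|<\varrho$, this ball contains $\mathbb B(Q_ix^*,\rho)$, and Lemma 4 applies. Otherwise, construct two auxiliary games.

First, change only the cost of player $i$, by a term linear in its own action, so that

$$\tilde F_i(y)=F_i(y)-q\,\big(1-\|Q_iy-u'\|/\varrho\big)_+ .$$

No change is made if $q=0$. The change is $\beta/2$-Lipschitz and vanishes at $x^*$. Hence $\tilde F$ is admissible and has equilibrium $x^*$. Also, $\tilde F_i(x')=(I-\Pi_i)F_i(x')=-B_i^T\lambda$ for some $\lambda$ with $\|\lambda\|\le\|B_i^+\|\,\|F_i(x')\|$.

Second, add linear terms to the opponents' costs in $\tilde F$, so that the resulting game $F^\sharp$ satisfies $F^\sharp(x')=-B^T\lambda$. Its equilibrium is $x'$, and $\|F^\sharp(x')\|\le\chi\max_\Omega\|F\|\le H-\beta$.

By Lemma 4, player $i$ hits $\mathbb B(u',\rho)$ under $F^\sharp$ with probability at least $0.8$. The games $F^\sharp$ and $\tilde F$ are $\{i\}$-equivalent. By (6), the same event has probability at least $0.57$ under $\tilde F$. Finally, by (P), a run on $F$ that misses $\mathbb B(u',\rho+\varrho)$ coincides with the run on $\tilde F$, which then misses $\mathbb B(u',\rho)$. This proves (15).

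Multiply (15) by $(\varepsilon+r_i(u))^{-d_i}$ and integrate over $U_i$. Summing over the queries $y$ of player $i$ gives

$$\frac{J_i(\varepsilon)}2\le\mathbb E\sum_y\int_{U_i}\frac{1\{\|Q_iy-u\|<C_2(\varepsilon+r_i(u))\}}{(\varepsilon+r_i(u))^{d_i}}\,du .$$

The integrand is at most $\max\{\varepsilon,\|Q_iy-u\|/C_2\}^{-d_i}$. It vanishes when $\|Q_iy-u\|>C_2(1+MD)$. Each integral is therefore at most $C\ln(1/\varepsilon)$, which proves statement 1.

*Statement 2.* Take $\beta$, $\bar\mu$, and $w^0,\dots,w^L$ from Appendix A. For $\omega\in\{0,1\}^L$, put $\omega_0=0$ and $\Phi_\omega=\sum_k\omega_k\phi_{Q_iw^k}$. The summands have disjoint supports, so $\Phi_\omega$ is $\beta/2$-Lipschitz. The games

$$F^{\omega,k}(x)=\bar\mu(x-w^k)+e_i\Phi_\omega(Q_ix),\qquad k=0,\dots,L,$$

are admissible. The cost of player $i$ depends only on $\omega$, and the other costs depend only on $k$.

If $\omega_k=0$, the equilibrium is $w^k$, whose $i$th block is $\bar x_i$. If $\omega_k=1$, the equilibrium $x$ satisfies $\|x-w^k\|\le\|F^{\omega,k}(w^k)\|/\mu\le C\varepsilon$, so it is interior. With $\sigma=\Phi_\omega(Q_ix)$, it follows that

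$$\bar\mu(x-w^k)=-\sigma\,\Pi e_i,\qquad\sigma\ge\frac\beta2\Big(\rho-\frac\sigma{\bar\mu}\Big).$$

Since $\beta\le\bar\mu$, this gives $\sigma\ge\beta\rho/3$. Consequently,

$$\|x_i-\bar x_i\|\ge|e_i^T(x-w^k)|\ge\frac{\beta\rho\nu^2}{3\bar\mu}=\frac{2M\varepsilon}{\bar\mu}>2\varepsilon .$$

Thus the bit $o=1\{\|\hat x_i-\bar x_i\|>\varepsilon\}$ equals $\omega_k$ with probability at least $0.9$.

Let $\pi$ be the transcript on the edges incident to $i$. A given $\pi$ occurs exactly when player $i$ and the rest of the network each produce their own part of it in response to the other part. Their coins are independent, so

$$\mathbb P_{\omega,k}(\pi,o)=\mathsf a_\omega(\pi,o)\,\mathsf b_k(\pi)$$

for suitable nonnegative functions $\mathsf a_\omega$ and $\mathsf b_k$.

Draw $\omega$ uniformly and run the game $F^{\omega,0}$. For $k\ge1$, guess $\hat\omega_k=0$ if $o=0$ and $\mathsf b_k(\pi)\ge\mathsf b_0(\pi)/2$. Otherwise guess $\hat\omega_k=1$.

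- If $\omega_k=0$, the games $F^{\omega,0}$ and $F^{\omega,k}$ are $\{i\}$-equivalent. The event $\mathsf b_k<\mathsf b_0/2$ has $\mathbb P_{\omega,0}$-probability at most twice the TV distance between the views. By (6), the guess errs with probability at most $0.1+0.46$.
- If $\omega_k=1$, then $\mathbb P_{\omega,0}\le2\mathbb P_{\omega,k}$ on the event of an error. The guess errs with probability at most $2\mathbb P_{\omega,k}(o=0)\le0.2$.

Each bit is therefore recovered from $(\pi,o)$ with error probability at most $0.38$. Let $h_{\rm b}$ be the binary entropy. Independence of the bits and Fano's inequality give, in bits,

$$S_i+1\ge I(\omega;\pi,o)\ge\sum_{k=1}^LI(\omega_k;\pi,o)\ge L\big(1-h_{\rm b}(0.38)\big).$$

Since $L\ge c\varepsilon^{-d_i}$, statement 2 follows. ■

## Appendix C: Proof of Theorem 3

*Accuracy.* The first claim is that $\mathcal Q_i^t$ contains every point of its grid within $(R+1)h_t$ of $\zeta_i(x^*)$ in $\|\cdot\|_\infty$. This holds for $t=0$ because $\|x^*-\bar x\|\le Rh_0$.

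Assume the claim through stage $t-1$, and let $z$ be such a point at stage $t$. Lemma 5 gives $\|\xi_{t-1}-x^*\|\le2\Gamma h_t$. A center blurred with parameter $g$ is thus within $(2\Gamma+1+g)h_t$ of the corresponding part of $\zeta_i(x^*)$. It is within $(\Gamma_1+g)h_t\le2gh_t$ of the corresponding part of $z$. Hence (a) and (b) hold.

For (c), choose $z'\in h_{t-1}\mathbb Z^{n_i+d_i}$ with $\|z-z'\|_\infty\le h_t$. Then

$$\|z'-\zeta_i(x^*)\|_\infty\le(R+2)h_t\le(R+1)h_{t-1},$$

so $z'\in\mathcal Q_i^{t-1}$. If $x_i^*\in\partial\Omega_i$, then $z'$ is plausible by the boundary clause. Otherwise, small moves of $x_i^*$ along $\ker B_i$ are feasible, and (1) gives $\Pi_iG_i(\zeta_i(x^*))=0$. Then $z'$ is plausible by Lipschitz continuity. This completes the induction.

All levels are therefore covered, for every value of the coins. Lemma 5 and (12) give $\|\hat x-x^*\|\le\varepsilon$.

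*Statement 1.* The tables of a coalition are determined by its costs and by the blurred values that it receives. By Lemma 3, its entire view is a random function of those costs and values. It therefore suffices to bound (4) for the sequence of blurred values.

Each set $Q_iX$ lies in a cube of side $D$. Divide this cube into $2^{d_i\tau_i}$ cubes of side $Rh_{\tau_i}$. Partition a family of $\mathcal C$-equivalent games according to the cubes that contain $Q_ix^*$ for $i\in\mathcal C$. There are at most $\prod_{i\in\mathcal C}2^{d_i\tau_i}$ classes.

Fix a class. Index by $a$ the scalar coordinates released to the coalition, and let $g_a$ be their noise parameters. Before noise is added, each coordinate is within $\Gamma_1$ mesh units of a number that is common to the whole class. This number is a coordinate of $x_i^*$ or of the center of the relevant cube. Across the class, release $a$ therefore takes at most $2g_a+2\Gamma_1$ values.

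Given all earlier coins, each value of release $a$ has probability at most $1/(2g_a)$. In every game, each sequence of releases thus has probability at most $\prod_a(2g_a)^{-1}$. The contribution of the class to the integral in (4) is at most

$$\prod_a\Big(1+\frac{\Gamma_1}{g_a}\Big)\le\exp\Big(\Gamma_1\sum_a\frac1{g_a}\Big).$$

Now $\sum_{j\ge0}1/g(j)\le2/g_0$. The centers $p_i^t$, the outputs, and the centers $u_i^t$ contribute at most $2n/g_0$, $n/g_0$, and $2Nn/g_0$ to $\sum_a1/g_a$, respectively. The exponent is therefore at most $\eta$. Summing over the classes proves statement 1.

*Statement 2.* The set $\mathcal Q_i^0$ has at most $C$ points. For $1\le t\le\tau_i$, conditions (a) and (b) give $|\mathcal Q_i^t|\le CK^{2n}$, since $n_i+d_i\le n$.

For $t>\tau_i$, repeated use of (c) shows that every point of $\mathcal Q_i^t$ is within $h_{\tau_i}$ of $\mathcal Q_i^{\tau_i}$. The hidden coordinates of these points lie in a cube of side $Ch_{\tau_i}$. Together with (a), this gives

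$$|\mathcal Q_i^t|\le C\,g(K-t)^{n_i}\,2^{d_i(t-\tau_i)}. \tag{16}$$

If $d_i\ge1$, the series $\sum_j(j+1)^{2n_i}2^{-d_ij}$ converges, so the sum of (16) over $t$ is at most $C2^{d_i(K-\tau_i)}$. If $d_i=0$, the sum is at most $CK^{2n+1}$. Statement 2 follows from $2^K\le C/\varepsilon$.

For Remark 2, note that the proofs of accuracy, statement 1, and (16) do not require $\varepsilon$ to be small. When $\tau_i=0$, the constant in (16) does not depend on $\eta$. The same is true of the constants in $g(j)\le C(j+1)^2/\eta$ and $2^K\le C/(\eta\varepsilon)$, for $\varepsilon\le1/2$.

*Statement 3.* The case $d_i=0$ is covered by statement 2. Let $d_i\ge1$, fix $t\ge1$, and put $\varrho=C_3K^2h_t$ for a sufficiently large constant $C_3$. The claim is that every $(p,u)\in\mathcal Q_i^t$ has $u$ within $\varrho$ of

$$Z=\{u''\in U_i:r_i(u'')\le\varrho\}.$$

By (a), $\|p-x_i^*\|\le CK^2h_t$. By (c), $(p,u)$ is within $h_t$ of a plausible point $z'$, and hence within $Ch_t$ of $\zeta_i(x)$ for some $x\in X$. Since $x-x^*\in\ker B$, there is $v\in\ker B$ with

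$$v_i=x_i-x_i^*,\qquad\|v\|\le C\|x_i-x_i^*\|\le CK^2h_t .$$

If $v=0$, put $x''=x$. Otherwise, put $\vartheta=\|v\|/\beta$ and

$$x''=\frac{x+\vartheta\,(x^*-v/\vartheta)}{1+\vartheta}.$$

Regularity gives $x^*-v/\vartheta\in X$. Thus $x''\in X$, $x_i''=x_i^*$, and $\|x''-x\|\le\vartheta D$. The point $u''=Q_ix''$ lies in $U_i$, and $(x_i^*,u'')$ is within $CK^2h_t$ of both $(p,u)$ and $z'$.

If $z'$ is plausible by the residual clause, Lipschitz continuity gives $r_i(u'')\le CK^2h_t$. If it is plausible by the boundary clause, then $\beta\le CK^2h_t$, and the same bound follows from $r_i\le MD$. This proves the claim.

Take a maximal subset of $Z$ whose points are more than $\varrho$ apart, and let $L'$ be its size. Every queried $u$ is within $2\varrho$ of this subset. Counting grid points and using (a) gives

$$|\mathcal Q_i^t|\le C\,L'\,K^{2n_i}(\varrho/h_t)^{d_i}\le C\,L'K^{2n}.$$

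It remains to show that $L'\le CJ_i(\varepsilon)$. Note first that $J_i(\varepsilon)\ge\operatorname{vol}(U_i)/(1+MD)^{d_i}\ge c$. This settles the case $\varrho>D$, in which $L'\le1$.

If $\varrho\le D$, shrink $U_i$ toward each of the $L'$ points by the factor $\varrho/(2D)$. The resulting subsets of $U_i$ are disjoint, and each has volume at least $c\varrho^{d_i}$. On each of them, $\varepsilon+r_i\le C\varrho$, because $\varepsilon\le Ch_t$. Each therefore contributes at least $c$ to (10). Summing the bounds on $|\mathcal Q_i^t|$ over $t$ proves statement 3.

*Statement 4.* The projection onto a polytope is continuous and piecewise affine [25]. Each of its coordinates is a finite maximum of minima of affine functions [27]. It can therefore be computed with error at most $h_K$ by a circuit of size polynomial in $K$.

The mediator is called $K+1$ times, and each call performs at most $CK$ steps of (11). A step scans padded tables with at most $C\varepsilon^{-d}K^{2n+1}$ entries, each of $CK$ bits. The total circuit size is at most $C\varepsilon^{-d}K^C$, and Lemma 3 gives the result. ■

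## Appendix D: Proof of Theorem 4

Take $\beta$ as in (14), and choose unit vectors $v_j\in\ker B_j$. For two distinct players $j,l$ and bits $a,a'$, define a game by

$$F_j(x)=\bar\mu(x_j-\bar x_j)-a\beta\,v_jv_l^T(x_l-\bar x_l),\qquad F_l(x)=\bar\mu(x_l-\bar x_l-a'\beta v_l),$$

and $F_k(x)=\bar\mu(x_k-\bar x_k)$ for all other $k$. These four games are admissible. Their equilibria agree with $\bar x$, except that

$$x_l^*=\bar x_l+a'\beta v_l,\qquad x_j^*=\bar x_j+aa'(\beta^2/\bar\mu)v_j .$$

Let $\mathcal S$ be a set of players that contains $j$ but not $l$. Let $\mathbb P_{aa'}$ be the law of the transcript between $\mathcal S$ and its complement. By the factorization used in Appendix B, the conditional law of $\hat x_j$ given this transcript depends only on the costs in $\mathcal S$. If $2\varepsilon<\beta^2/\bar\mu$, accuracy therefore implies

$$\mathrm{TV}(\mathbb P_{10},\mathbb P_{11})\ge0.8. \tag{17}$$

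Suppose that every coalition of at most $s$ players has leakage at most $1/5$.

If such a coalition $\mathcal C$ disconnects the graph, choose $j$ and $l$ in different components, and let $\mathcal S$ be the component of $j$. The transcript belongs to the view of $\mathcal C$, and the games $10$ and $11$ are $\mathcal C$-equivalent. Then (6) contradicts (17).

If $N\le2s$, choose $\mathcal S$ so that both it and its complement have at most $s$ players. The transcript belongs to the views of both. The games $00$ and $01$ are $\mathcal S$-equivalent. For each $a'$, the games $0a'$ and $1a'$ are equivalent for the complement. By (6) and the triangle inequality, $\mathrm{TV}(\mathbb P_{10},\mathbb P_{11})<0.69$, which again contradicts (17). ■
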